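\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Ac}{\mathcal{A}}

\begin{document}
\title{Decentralized Secure Aggregation of Correlated Inputs over Finite Abelian Groups:\\ Optimal Rates within $O(1/K)$ for Full-Support Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model updates in federated learning are neither uniform nor independent, and they are often added modulo an integer that is not prime. The known rate region of decentralized secure aggregation (DSA), however, assumes independent uniform inputs over a field. We study DSA with $K\ge3$ users whose inputs form a memoryless source with an arbitrary full-support joint distribution over a finite Abelian group $G$. Security must be perfect, and the error probability must vanish with the input length. We show that the optimal rates are governed by the value $g$ of an explicit single-letter linear program. Communication rate $g$, individual key rate $g$ and source key rate $(K-1)g$ are simultaneously achievable against any number of colluders. No scheme, linear or not, can lower either of the first two rates by more than $c_G/(K-1)$, or the third by more than $c_G$, where $c_G$ depends only on $G$. Over finite fields there is no gap, and we obtain the exact region. For the communication rate over $\Z_{2^r}$ with $r\ge2$, a worst-case gap of order $1/K$ is unavoidable.
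\end{abstract}

\section{Introduction}
In federated learning (FL), users train a common model by repeatedly adding up their local updates. Secure aggregation (SA)~\cite{bonawitz} performs this addition while hiding the individual summands. Its information-theoretic version~\cite{zhaosun} asks how many message bits and key bits perfect security costs.

Zhang \emph{et al.}~\cite{dsa,dsalong} answered this question for \emph{decentralized secure aggregation} (DSA). There, each of $K$ users broadcasts one message and must learn the sum, and nothing more, even with the help of $T$ colluders. For independent uniform inputs and $T\le K-3$, they showed that the optimal communication, individual key and source key rates are $1$, $1$ and $K-1$ input symbols. Related works treat groupwise keys~\cite{groupwise}, heterogeneous security~\cite{hetero}, dropouts~\cite{dropouts}, regular graphs~\cite{regular} and interaction over private links~\cite{sun}. To our knowledge, all of these converses assume independent uniform inputs over a field.

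For other inputs, it is natural to compress before masking. K\"orner and Marton~\cite{km} compressed a modulo-two sum with a common linear code. Data \emph{et al.}~\cite{ddmp} masked this code and proved it optimal for three-party secure computation with a doubly symmetric binary source. Beyond fields, linear codes are replaced by group codes~\cite{kp,cf,sp}, whose rate can be much larger than the entropy of the sum. Moreover, group codes are not optimal in general, since codes that are only partly closed under addition can do better~\cite{hsp}. The converses for group codes in~\cite{cf,sp} assume the algebraic structure, so they do not apply to general DSA schemes.

This leaves open what DSA costs once the inputs are compressible or correlated. We address the question for memoryless inputs with any full-support joint distribution over any finite Abelian group $G$. We keep the network, the key model and the perfect security constraint of~\cite{dsa}. We allow a vanishing error probability, without which no compression is possible (Remark~\ref{rem:zero}).

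Our main contribution is a converse showing that \emph{masked group codes are optimal among all schemes, up to $c_G/(K-1)$ bits per user and per input symbol, for all three rates}. The constant $c_G$ does not depend on $K$, $T$ or the distribution. In particular, the source key rate, which grows linearly with $K$, is determined up to an additive constant. Over finite fields our bounds coincide, and the theorem of~\cite{dsa} is the case of uniform bits. Over $\Z_{2^r}$ with $r\ge2$, we give a scheme showing that the communication gap has the right order in $K$, and that $c_G$ is correct up to a factor $O(r^3)$.

The basic scheme combines known ideas from~\cite{km,ddmp,kp,dsa}, and the converse begins with the distribution switching method of~\cite{dpp}. The new step assigns to an arbitrary encoder the parameters of a group code of no larger rate. It then shows that these parameters, averaged over the users, nearly satisfy every constraint that a true group code must satisfy.

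\section{Problem Formulation}
Let $G$ be a finite Abelian group with $|G|\ge2$, and let $K\ge3$. Logarithms are to base 2, and the subscript $-k$ denotes all indices in $[K]=\{1,\dots,K\}$ except $k$. Let $(\sW_1,\dots,\sW_K)\sim P$, where $P$ has \emph{full support}, i.e., $P(w)>0$ for all $w\in G^K$. User $k$ holds an input $W_k\in G^L$, and $W=(W_1,\dots,W_K)$ consists of $L$ i.i.d.\ draws from $P$. Write
\[
\sS=\sum_{k=1}^K\sW_k,\qquad S=\sum_{k=1}^KW_k .
\]

User $k$ also holds an individual key $Z_k$ of $L_Z$ bits. The keys $Z=(Z_1,\dots,Z_K)$ are functions of a source key $Z_\Sigma$ of $L_{Z_\Sigma}$ bits, which is independent of $W$. User $k$ broadcasts, without error, a message
\[
X_k=f_k(W_k,Z_k)
\]
of $L_X$ bits. The encoders $f_k$ are arbitrary functions. User $k$ then computes an estimate $\hat S_k$ from $(X_{-k},W_k,Z_k)$. We require
\begin{equation}\label{eq:rec}
\text{[Recovery]}\qquad P_e\triangleq\max_k\Pr[\hat S_k\ne S]\to0\quad\text{as }L\to\infty .
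\end{equation}

\textbf{Security model.} As in~\cite{dsa}, the users are honest but curious, and each may obtain the inputs and keys of up to $T\ge0$ others. For every $k$ and every $\Tc\subseteq[K]\setminus\{k\}$ with $|\Tc|\le T$, we require
\begin{equation}\label{eq:sec}
\text{[Security]}\qquad I\big(X_{-k};W_{-k}\,\big|\,S,W_k,Z_k,\{W_i,Z_i\}_{i\in\Tc}\big)=0 .
\end{equation}

The rates, in bits per input symbol, are $R_X=L_X/L$, $R_Z=L_Z/L$ and $R_{Z_\Sigma}=L_{Z_\Sigma}/L$. A triple is achievable if some sequence of schemes with $L\to\infty$ satisfies \eqref{eq:rec} and \eqref{eq:sec} with rates no larger than that triple. The optimal rate region $\Rc^*$ is the closure of the set of achievable triples, and $R_X^*$ is the least $R_X$ in $\Rc^*$.

\section{Main Result}
Let $N=\prod_pp^{r_p}$ be the exponent of $G$, i.e., the least positive integer with $NG=\{0\}$. Let $\Qc$ be the set of prime powers $q>1$ that divide $N$. For a subgroup $D\subseteq G$ and $q\in\Qc$, let $e_q(D)$ be the least positive integer $e$ with $eD\subseteq qG$. This is the exponent of the image of $D$ in $G/qG$. Hence
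\begin{equation}\label{eq:e}
e_q(G)=q,\qquad\text{and}\qquad e_{p^{r_p}}(D)\ge p\ \text{ if $p$ divides $|D|$}.
\end{equation}
For a nonnegative vector $\bx=(x_q)_{q\in\Qc}$ and a user $j$, define
\[
\Phi_\bx(D)=\sum_{q\in\Qc}x_q\log e_q(D),\qquad h_j(D)=H(\sS\,|\,\sS+D,\sW_j),
\]
where $\sS+D$ is the coset of $D$ that contains $\sS$. Finally, let
\begin{align}
g&=\min\big\{\Phi_\bx(G):\ \bx\ge0,\ \Phi_\bx(D)\ge h_j(D)\text{ for all users $j$ and subgroups $D$}\big\},\label{eq:lp}\\
h&=\max_jH(\sS\,|\,\sW_j),\notag\\
\Rc(\alpha)&=\big\{(R_X,R_Z,R_{Z_\Sigma}):\ R_X\ge\alpha,\ R_Z\ge\alpha,\ R_{Z_\Sigma}\ge(K-1)\alpha\big\}.\notag
\end{align}
In the linear program \eqref{eq:lp}, $x_q$ is the number of parity checks modulo $q$ per input symbol. We have
\begin{equation}\label{eq:hg}
h\le g\le\log|G| .
\end{equation}
The first inequality is the constraint $D=G$. For the second, write $G$ as a product of cyclic groups of prime power order, and let $x_q$ count the factors $\Z_q$. The projection of $D$ to such a factor has at most $e_q(D)$ elements. Thus $\Phi_\bx(D)\ge\log|D|\ge h_j(D)$, while $\Phi_\bx(G)=\log|G|$.

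\begin{theorem}\label{thm:main}
For every finite Abelian group $G$, every $K\ge3$ and $T\ge0$, and every full-support $P$,
\[
\Rc(g)\ \subseteq\ \Rc^*\ \subseteq\ \Rc\Big(\max\Big\{h,\ g-\frac{c_G}{K-1}\Big\}\Big),\qquad c_G=|\Qc|\,N^2\log|G| .
\]
\end{theorem}

If $G$ is the additive group of a field of characteristic $p$, then $\Qc=\{p\}$ and $e_p(D)=p$ for every $D\ne\{0\}$. Hence $g=h$, which gives an exact region.

\begin{corollary}\label{cor:field}
Over any finite field, for $K\ge3$, $T\ge0$ and every full-support $P$, we have $\Rc^*=\Rc\big(\max_jH(\sS|\sW_j)\big)$.
\end{corollary}

Independent uniform bits give $\Rc(1)$, the region of~\cite{dsa}. For $G=\Z_{p^r}$, we have
$\Phi_\bx(p^iG)=\sum_{t>i}x_{p^t}(t-i)\log p\le\frac{r-i}{r}\Phi_\bx(G)$, with equality if only $x_{p^r}$ is nonzero. Therefore
\begin{equation}\label{eq:cyclic}
g=\max_j\ \max_{0\le i<r}\ \frac r{r-i}\,H(\sS\,|\,\sS\bmod p^i,\sW_j),
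\end{equation}
which is the group code rate of Krithivasan and Pradhan~\cite{kp} for the worst receiver.

The bound $g-c_G/(K-1)$ is informative only when $K$ is large compared with $N^2$. The next theorem shows that, up to logarithmic factors, this limitation is real for the communication rate.

\begin{theorem}\label{thm:tight}
Let $G=\Z_N$ with $N=2^r$ and $r\ge2$, so that $c_G=r^2N^2$. For any $T\ge0$, the following hold.
\begin{enumerate}
\item For every $K\ge\max\{3,N/2\}$, some full-support $P$ has $g-R_X^*\ge N/(5K)$.
\item For all sufficiently large $r$ and $K=N^2$, some full-support $P$ has $g-R_X^*\ge N^2/(9rK)$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:scheme} proves the inner bound of Theorem~\ref{thm:main}, and then Theorem~\ref{thm:tight}. Section~\ref{sec:converse} proves the outer bound.

\section{Proposed Scheme}\label{sec:scheme}
Two examples explain where the linear program comes from. The general construction follows them.

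\subsection{Motivating Examples}
\begin{example}[$G=\Z_2$, $K=3$]
Let the input bits be independent and Bernoulli$(0.01)$. Each user needs the sum of the other two inputs, whose entropy is $h\approx0.14$ bits per symbol. Take a binary matrix $A$ with slightly more than $hL$ rows whose syndromes identify such a sum with high probability. User $k$ broadcasts $AW_k+Z_k$, where the keys are uniform subject to $Z_1+Z_2+Z_3=0$. The messages add up to $AS$, from which every user decodes. The rates are about $(0.14,0.14,0.28)$ instead of $(1,1,2)$.
\hfill$\lozenge$
\end{example}

\begin{example}[$G=\Z_N$, $N=2^r$]\label{ex:ring}
With probability $1-\theta$ let $\sS$ be uniform on $D=\{0,N/2\}$, and otherwise let it be uniform on $G$. Let the inputs be uniform subject to having sum $\sS$. For $\theta>0$ this source has full support. The sum is independent of each single input, and $h\to1$ as $\theta\to0$.

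Every user must resolve $h_j(D)=1$ bit per symbol inside a coset of $D$. A check modulo $q<N$ is constant on each coset of $D^L$. A check modulo $N$ costs $r$ bits and takes at most two values on such a coset. Hence $g=r$. By Theorem~\ref{thm:main}, for large $K$ no secure scheme compresses this source appreciably, although its sum has only about one bit of entropy.
\hfill$\lozenge$
\end{example}

\subsection{General Scheme}\label{sec:general}
We use the standard random homomorphism argument~\cite{kp,sp} in the following form.

\begin{lemma}\label{lem:hash}
Let $\sO_1,\dots,\sO_K$ be finite random variables jointly distributed with $\sS$, and let $(S,O_j)$ consist of $L$ i.i.d.\ copies of $(\sS,\sO_j)$. Suppose that $\bx\ge0$ and $\Phi_\bx(D)\ge H(\sS|\sS+D,\sO_j)$ for all $j$ and $D$. Then for every $\zeta>0$ and all large $L$ there is a homomorphism $\phi:G^L\to\Gamma$ into an Abelian group with $\log|\Gamma|\le L(\Phi_\bx(G)+\zeta)$, such that for every $j$ the sum $S$ can be decoded from $(\phi(S),O_j)$ with vanishing error probability.
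\end{lemma}
\begin{IEEEproof}
Fix $\eta>0$. For each $q\in\Qc$, draw $n_q=\lceil L(x_q+2\eta)\rceil$ homomorphisms $G^L\to\Z_q$, all uniformly and independently. Let $\phi$ be their tuple, with values in $\Gamma=\prod_q\Z_q^{n_q}$. The size bound holds for small $\eta$ and large $L$.

Let $\mathcal L_j(o)$ be the set of $s\in G^L$ with $\Pr[S=s,O_j=o]>0$ and
\[
\Pr[S=s\,|\,S\in s+D^L,\ O_j=o]\ge2^{-L(\Phi_\bx(D)+\eta)}\quad\text{for all subgroups }D.
\]
By the law of large numbers, $S\in\mathcal L_j(O_j)$ with probability tending to one. Each coset of $D^L$ contains at most $2^{L(\Phi_\bx(D)+\eta)}$ members of $\mathcal L_j(o)$. The decoder looks for a unique member whose image is $\phi(S)$.

Let $s'\ne s$, and let $D$ be the subgroup generated by the entries of $s'-s$. Then $s'-s$ has order $e_q(D)$ in $(G/qG)^L$. The homomorphisms $G^L\to\Z_q$ form the character group of $(G/qG)^L$, so a fraction $1/e_q(D)$ of them vanish at $s'-s$. By \eqref{eq:e}, $\sum_q\log e_q(D)\ge1$, and therefore
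\[
\Pr[\phi(s')=\phi(s)]=\prod_qe_q(D)^{-n_q}\le2^{-L(\Phi_\bx(D)+2\eta)} .
\]
Each of the finitely many subgroups thus contributes at most $2^{-L\eta}$ to the probability of a collision. The sum of the $K$ error probabilities vanishes on average over $\phi$, and hence for some choice of $\phi$.
\end{IEEEproof}

Apply Lemma~\ref{lem:hash} with $\sO_j=\sW_j$ and an optimal $\bx$ in \eqref{eq:lp}. We use the zero-sum keys of~\cite{zhaosun,dsa}, now over $\Gamma$. Let $Z_\Sigma=(Z_1,\dots,Z_{K-1})$ be uniform on $\Gamma^{K-1}$, and let $Z_K=-\sum_{k<K}Z_k$. User $k$ broadcasts
\begin{equation}\label{eq:msg}
X_k=\phi(W_k)+Z_k .
\end{equation}

\subsubsection{Input Sum Recovery}
User $j$ computes $\sum_kX_k=\phi(S)$ and decodes $S$ with the side information $W_j$.

\subsubsection{Performance}
Each message and each key is one element of $\Gamma$, and the source key consists of $K-1$ elements. Letting $\zeta\to0$ gives the rates $(g,g,(K-1)g)$.

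\subsubsection{Proof of Security}
Let $\Ac=\Tc\cup\{k\}$. Given inputs $w$ with sum $s$, the tuple $(X_1,\dots,X_K)$ is uniform over the tuples in $\Gamma^K$ with sum $\phi(s)$. Also, $Z_i=X_i-\phi(w_i)$. So the conditional law of $(X_{-k},\{Z_i\}_{i\in\Ac})$ depends on $w$ only through $s$ and $\{w_i\}_{i\in\Ac}$. That is,
\[
I\big(X_{-k},\{Z_i\}_{i\in\Ac};W\,\big|\,S,\{W_i\}_{i\in\Ac}\big)=0,
\]
and \eqref{eq:sec} follows from the chain rule. This proves $\Rc(g)\subseteq\Rc^*$. The argument holds for every input distribution and every homomorphism. It also holds if User $k$ sends only a function of \eqref{eq:msg}.

\subsection{Improving on Group Codes: Proof of Theorem~\ref{thm:tight}}
Take the source of Example~\ref{ex:ring}, for which $g=r$. Fix $1\le n\le K-1$, and let $K$ divide $L$. Each message has two parts, masked by independent zero-sum keys.

The first part is the masked input $W_k+Z_k\in G^L$ with some bits left out. In coordinate $t$, the $n$ users $t+1,\dots,t+n$ (modulo $K$) omit the least significant bit. This part has rate $r-n/K$. Any $K-1$ keys are independent and uniform, so the omitted bits are i.i.d., uniform and independent of $W$. Every user sets them to zero and adds the $K$ first parts. This gives i.i.d.\ side information $\sO=\sS-\sE$, where $\sE\sim\mathrm{Binomial}(n,1/2)$ is independent of $\sS$.

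The second part is \eqref{eq:msg}, with $\phi$ taken from Lemma~\ref{lem:hash} for $\sO_j=\sO$. By \eqref{eq:e}, the vector whose only nonzero entry is $x_N=H(\sS|\sO)$ satisfies the hypothesis of that lemma. The whole message is a function of the masked homomorphic image $(W_k,\phi(W_k))$, so the scheme is secure by Section~\ref{sec:general}. Hence
\[
g-R_X^*\ge n/K-r\,H(\sS\,|\,\sS-\sE).
\]
Let $\delta=\Pr[|\sE-n/2|\ge N/4]$, and suppose that $\delta\le1/2$. At $\theta=0$, rounding $\sS-\sE+n/2$ modulo $N$ to the nearer of $0$ and $N/2$ gives $\sS$ except with probability at most $\delta$. By Fano's inequality and continuity, $\lim_{\theta\to0}H(\sS|\sS-\sE)\le H_2(\delta)$, where $H_2$ is the binary entropy function.

For the first claim, take $n=N/2-1\ge N/4$, which gives $\delta=0$, and take $\theta>0$ small. For the second, take $n=\lfloor N^2/(8r)\rfloor$. Hoeffding's inequality gives $\delta\le2\exp(-N^2/(8n))\le2\exp(-r)$. With $K=N^2$, we get $n/K-rH_2(\delta)=(1-o(1))/(8r)$ as $r\to\infty$. Thus the gap exceeds $1/(9r)=N^2/(9rK)$ for large $r$ and small $\theta>0$.
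\hfill$\blacksquare$

\section{Converse}\label{sec:converse}
Fix a scheme that satisfies \eqref{eq:sec}. Only the case $\Tc=\emptyset$ will be used. Put $\epsilon_L=1/L+P_e\log|G|$, which tends to zero under \eqref{eq:rec}.

\subsection{Switching to Uniform Inputs}
Under full support, perfect security constrains the scheme on every input, so we may run it on inputs of our choice. This is the distribution switching idea of~\cite{dpp}. Since errors are allowed here, the switch must preserve the joint law of the sum and the receiver's input.

\begin{lemma}\label{lem:switch}
For every user $j$, the following hold.
\begin{enumerate}
\item The error probability of User $j$ is unchanged if $W$ is replaced by any inputs that are independent of $Z$ and give the same law to $(W_j,S)$.
\item The law of $(f_k(w_k,Z_k))_{k\ne j}$ does not depend on $w$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Since $Z$ is independent of $W$, \eqref{eq:sec} gives $I(X_{-j},Z_j;W|S,W_j)=0$. Every $w$ has positive probability. Hence the law $\Lambda_j(w)$ of $((f_k(w_k,Z_k))_{k\ne j},Z_j)$ is a function of $(w_j,\sum_kw_k)$. This proves the first claim.

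For the second, take $i\ne j$. The law in question is determined by $\Lambda_i(w)$ and $w_i$, and so by $(w_i,\sum_kw_k)$. It does not involve $w_j$, which we may reset to make the sum zero. It is therefore a function of $w_i$ alone. As $K\ge3$, this holds for two different indices $i$, so the law is constant.
\end{IEEEproof}

Let $V=(V_1,\dots,V_K)$ be uniform on $(G^L)^K$ and independent of $(W,Z)$. Define
\[
\tilde X_k=f_k(V_k,Z_k),\qquad\rho_k=H(\tilde X_k|Z)/L,\qquad C_k=\{v\in G^L:f_k(v,Z_k)=\tilde X_k\}.
\]
Given $Z$ and all the $\tilde X_k$, the variables $V_k$ are independent, and $V_k$ is uniform on the \emph{cell} $C_k$. Also,
\begin{equation}\label{eq:cell}
\E\log|C_k|=H(V_k|\tilde X_k,Z)=L(\log|G|-\rho_k).
\end{equation}
The numbers $\rho_k$ bound all three rates.

\begin{lemma}\label{lem:rates}
For all $k$ and $j$, we have $R_X\ge\rho_k$, $R_Z\ge\rho_k$ and $R_{Z_\Sigma}\ge\sum_{k\ne j}\rho_k$.
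\end{lemma}
\begin{IEEEproof}
Clearly $L\rho_k\le H(\tilde X_k)\le L_X$. By Lemma~\ref{lem:switch}, any $K-1$ of the messages $\tilde X_k$ are jointly independent of $V$. Hence $H(\tilde X_k)=H(\tilde X_k|V)\le H(Z_k)\le L_Z$. Since the messages are independent given $Z$,
\[
L\sum_{k\ne j}\rho_k=H(\tilde X_{-j}|Z)\le H(\tilde X_{-j})=H(\tilde X_{-j}|V)\le H(Z)\le L_{Z_\Sigma}.
\]
\end{IEEEproof}

\subsection{Lemmas and Corollaries}
For independent $Y,Y',Y''$ in $G^L$, we will often use the Kaimanovich--Vershik inequality~\cite{kv,mmt}
\begin{equation}\label{eq:kv}
0\le H(Y+Y'+Y'')-H(Y+Y'')\le H(Y+Y')-H(Y).
\end{equation}
It is the data processing inequality $I(Y';Y+Y'+Y'')\le I(Y';Y+Y')$.

For a subgroup $D\subseteq G$, let $U_D$ denote a uniform element of $D^L$ that is independent of everything else. Define
\[
\sigma_Y(D)=H(Y+U_D)-H(Y)=L\log|D|-H(Y\,|\,Y+D^L).
\]
The sum $U_D+U_{D'}$ is distributed as $U_{D+D'}$. So by \eqref{eq:kv}, $\sigma_Y$ is increasing in $D$, and $\sigma_Y(D+D')\le\sigma_Y(D)+\sigma_Y(D')$.

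The first lemma says that a sum of points drawn from $K-2$ cells meets the decoding requirements in \eqref{eq:lp}.

\begin{lemma}\label{lem:decode}
Let $j\ne j'$, $\Mc=[K]\setminus\{j,j'\}$, $V_\Mc=\sum_{k\in\Mc}V_k$ and $F=(Z,\{\tilde X_k\}_{k\in\Mc})$. For every subgroup $D$,
\[
L\log|D|-H(V_\Mc\,|\,V_\Mc+D^L,F)\ge L(h_j(D)-\epsilon_L).
\]
\end{lemma}
\begin{IEEEproof}
Give the input $W_j$ to User $j$, the input $V_k$ to each $k\in\Mc$, and the input $V'=S-W_j-V_\Mc$ to User $j'$. These inputs are independent of $Z$ and add up to $S$. By Lemma~\ref{lem:switch}, User $j$ errs with probability at most $P_e$. Its observation is a function of $(F,W_j,V')$, so Fano's inequality gives $H(S|F,W_j,V')\le L\epsilon_L$.

Let $F'=(F,W_j,S+D^L,V_\Mc+D^L)$, which determines the coset $V'+D^L$. The pairs $(S,W_j)$ and $(V_\Mc,F)$ are independent. Therefore
\begin{align*}
Lh_j(D)+H(V_\Mc|V_\Mc+D^L,F)&=H(S,V_\Mc|F')=H(S,V'|F')\\
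&=H(V'|F')+H(S|F',V')\le L\log|D|+L\epsilon_L .
\end{align*}
\end{IEEEproof}

The remaining lemmas concern arbitrary independent random variables in $G^L$. For independent $Y,Y'$ and an integer $a\ge1$, put
\[
J_a(Y,Y')=H(Y+aY')-H(Y)=I(Y';Y+aY')\ge0 .
\]
A subgroup absorbs the multiples of its own elements. The next lemma shows that a sum of many independent terms nearly absorbs the multiples of an average term. Its splitting step resembles the data processing proof of the Fisher information inequality~\cite{zamir}. Bounds on dilates in terms of Ruzsa distance appear in~\cite{ggmt}; here no small doubling is assumed.

\begin{lemma}\label{lem:dilate}
Let $Y_1,\dots,Y_m$ be independent with sum $Y$, and let $Y_k'$ be a copy of $Y_k$ that is independent of $Y$. For every integer $a\ge1$,
\[
\sum_{k=1}^mJ_a(Y,Y_k')\le a^2H(Y).
\]
\end{lemma}
\begin{IEEEproof}
Write $Y_\Ac=\sum_{i\in\Ac}Y_i$. Take any partition $\Ac_1,\dots,\Ac_a$ of $[m]$, with empty parts allowed. The $a$ variables $Y_k+Y_{\Ac_l\setminus\{k\}}$ add up to $aY_k+Y_{[m]\setminus\{k\}}$, and they are independent given $Y_k$. By \eqref{eq:kv} and data processing,
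\[
J_a(Y,Y_k')\le I\big(Y_k;aY_k+Y_{[m]\setminus\{k\}}\big)\le\sum_{l=1}^aI\big(Y_k;Y_k+Y_{\Ac_l\setminus\{k\}}\big).
\]
Now place each index in a uniformly random part, independently, and average over the partition. The event $k\in\Ac_1$ has probability $1/a$ and is independent of $\Ac_1\setminus\{k\}$. Hence
\[
J_a(Y,Y_k')\le a\,\E\big[I(Y_k;Y_k+Y_{\Ac_1\setminus\{k\}})\big]=a^2\,\E\big[\mathbf 1\{k\in\Ac_1\}\,I(Y_k;Y_{\Ac_1})\big].
\]
For each fixed $\Ac_1$, independence gives $\sum_{k\in\Ac_1}I(Y_k;Y_{\Ac_1})\le H(Y_{\Ac_1})\le H(Y)$. Summing over $k$ completes the proof.
\end{IEEEproof}

Multiplication by $a$ lets us compare increments of $\sigma_Y$ with increments of $\sigma_{Y'}$, at the price $J_a$.

\begin{lemma}\label{lem:transfer}
Let $Y,Y'$ be independent. Let $B\subseteq A$ and $B'$ be subgroups of $G$ with $aB\subseteq B'$, and put $A'=aA+B'$. Then
\[
\sigma_Y(A')-\sigma_Y(B')\le\sigma_{Y'}(A)-\sigma_{Y'}(B)+J_a(Y,Y').
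\]
\end{lemma}
\begin{IEEEproof}
The variable $U_{A'}$ is distributed as $aU_A+U_{B'}$, and adding $aY'$ does not decrease entropy. So the left side is at most
\[
\big[H(Y+aY'+aU_A+U_{B'})-H(Y+aY'+U_{B'})\big]+\big[H(Y+aY'+U_{B'})-H(Y+U_{B'})\big].
\]
By \eqref{eq:kv}, the second bracket is at most $J_a(Y,Y')$, and the first is at most
\[
I(U_A;aY'+aU_A+U_{B'})\le I(U_A;Y'+U_A+U_B)=\sigma_{Y'}(A)-\sigma_{Y'}(B).
\]
The last inequality is data processing through the map $y\mapsto ay+U_{B'}$, in which $U_{B'}$ absorbs $aU_B$.
\end{IEEEproof}

We now attach group code parameters to an arbitrary distribution. For each prime $p$ dividing $N$, let $b_p=\prod_{p'<p}(p')^{r_{p'}}$, the product being over the smaller primes that divide $N$. Define
\[
J(Y,Y')=\sum_{p}\sum_{v=0}^{r_p-1}(r_p-v)\,J_{b_pp^v}(Y,Y').
\]

\begin{lemma}\label{lem:type}
For every random variable $Y'$ in $G^L$ there is a vector $\bx=\bx(Y')\ge0$, depending only on the law of $Y'$, with the following two properties. First, $\Phi_\bx(G)=L\log|G|-H(Y')$. Second, for every $Y$ independent of $Y'$ and every subgroup $D$,
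\[
\sigma_Y(D)\le\Phi_\bx(D)+J(Y,Y').
\]
\end{lemma}
\begin{IEEEproof}
Write $G[n]=\{y\in G:ny=0\}$, $G_p=G[p^{r_p}]$ and $D_p=D\cap G_p$.

\emph{Step 1: the vector.} For each prime $p$ dividing $N$ and each $0\le t<r_p$, let
\[
\nu_{p,t}=\sigma_{Y'}(G[b_pp^{t+1}])-\sigma_{Y'}(G[b_pp^t])\ge0 .
\]
These subgroups form a chain from $\{0\}$ to $G$. So the $\nu_{p,t}$ add up to $\sigma_{Y'}(G)=L\log|G|-H(Y')$. Fix $p$, and abbreviate $r=r_p$ and $\nu_t=\nu_{p,t}$. Let $\nu_0^\downarrow\ge\dots\ge\nu_{r-1}^\downarrow$ be the sorted sequence, put $\nu_r^\downarrow=0$, and define
\[
x_{p^t}=(\nu_{t-1}^\downarrow-\nu_t^\downarrow)/\log p,\qquad1\le t\le r .
\]

\emph{Step 2: the value of $\Phi_\bx(D)$.} Let $d_t$ be the least $d\ge0$ with $p^dD_p\subseteq p^tG_p$. Since $G/p^tG\cong G_p/p^tG_p$, we have $e_{p^t}(D)=p^{d_t}$. Moreover, $d_0=0$ and $d_{t+1}-d_t\in\{0,1\}$. Let $u_0<\dots<u_{n-1}$ be the indices $t<r$ with $d_{t+1}>d_t$; these form the classical Ulm sequence~\cite{kaplansky}. Then $d_{u_i}=i$ and $d_r=n$, so
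\begin{equation}\label{eq:ulm}
p^iD_p\subseteq p^{u_i}G_p\quad(0\le i<n),\qquad p^nD_p=\{0\}.
\end{equation}
Summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{t=1}^rx_{p^t}\log e_{p^t}(D)=\sum_{t=0}^{r-1}\nu_t^\downarrow(d_{t+1}-d_t)=\sum_{i<n}\nu_{u_i}^\downarrow .
\end{equation}
For $D=G$ this equals $\sum_t\nu_t$. Summing over $p$ proves the first property.

\emph{Step 3: undoing the sorting.} There are indices $0\le t_0<\dots<t_{n-1}$ with
\begin{equation}\label{eq:sort}
t_i\le u_i\ \text{ for all }i,\qquad\sum_i\nu_{t_i}\le\sum_i\nu_{u_i}^\downarrow .
\end{equation}
Indeed, $\nu^\downarrow$ arises from $\nu$ by adjacent swaps, each of which moves a larger entry from some position $t+1$ to position $t$. Start from the index set $\{u_i\}$ and undo the swaps one at a time. If the set contains $t+1$ but not $t$, replace $t+1$ by $t$. Otherwise keep the set. In either case, neither the selected sum nor the $i$th smallest index increases.

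\emph{Step 4: a chain that covers $D_p$.} Put $v_i=t_i-i$, which is nonnegative and nondecreasing in $i$. Define
\[
B_0=\{0\},\qquad B_{i+1}=B_i+p^{v_i}G[p^{t_i+1}]\quad(0\le i<n).
\]
We claim that
\begin{equation}\label{eq:chain}
p^{v_i}G[p^{t_i}]\subseteq B_i\quad(0\le i<n),\qquad D_p\subseteq B_n .
\end{equation}
For $i=0$, the first inclusion holds because $v_0=t_0$. For $i\ge1$, we have $t_i-(v_i-v_{i-1})=t_{i-1}+1$, so
$p^{v_i}G[p^{t_i}]\subseteq p^{v_{i-1}}G[p^{t_{i-1}+1}]\subseteq B_i$.

For the second inclusion, we show by induction on $i\le n$ that $B_i$ contains every $y\in G_p$ with $p^iy=0$ and $p^ly\in p^{t_l}G_p$ for all $l<i$. The case $i=0$ is trivial. Let $y$ satisfy these conditions for $i+1$, and write $p^iy=p^{t_i}z$ with $z\in G_p$. Then $z\in G[p^{t_i+1}]$. The element $y'=y-p^{v_i}z$ satisfies $p^iy'=0$. It also satisfies $p^ly'\in p^{t_l}G_p$ for $l<i$, because $v_i+l\ge t_l$. Hence $y'\in B_i$ and $y\in B_{i+1}$. By \eqref{eq:ulm} and $t_l\le u_l$, every element of $D_p$ satisfies the conditions for $i=n$. This proves \eqref{eq:chain}.

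\emph{Step 5: comparison.} Since $b_p$ is coprime to $p$, we have $b_pG[b_pp^t]=G[p^t]$. By \eqref{eq:chain}, Lemma~\ref{lem:transfer} applies with
\[
a=b_pp^{v_i},\quad A=G[b_pp^{t_i+1}],\quad B=G[b_pp^{t_i}],\quad B'=B_i,\quad A'=B_{i+1}.
\]
Adding the resulting inequalities over $i<n$ gives
\[
\sigma_Y(D_p)\le\sigma_Y(B_n)\le\sum_{i<n}\nu_{t_i}+\sum_{i<n}J_{b_pp^{v_i}}(Y,Y').
\]
By \eqref{eq:sort}, the first sum is at most \eqref{eq:abel}. In the second sum, a given value $v$ occurs at most $r-v$ times, since $v_i=v$ forces $i=t_i-v\le r-1-v$. Finally, sum over $p$ and use $\sigma_Y(D)\le\sum_p\sigma_Y(D_p)$.
\end{IEEEproof}

Together, Lemmas~\ref{lem:dilate} and~\ref{lem:type} give an inequality whose error term does not grow with the number of summands.

\begin{corollary}\label{cor:sum}
Let $Y_1,\dots,Y_m$ be independent in $G^L$ with sum $Y$. For every subgroup $D$,
\[
m\,\sigma_Y(D)\le\sum_{k=1}^m\Phi_{\bx(Y_k)}(D)+\tfrac12N^2L\log|G| .
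\]
\end{corollary}
\begin{IEEEproof}
Apply Lemma~\ref{lem:type} to $Y$ and an independent copy $Y_k'$ of $Y_k$, and sum over $k$. By Lemma~\ref{lem:dilate}, $\sum_kJ(Y,Y_k')$ is at most $H(Y)$ times
\[
\sum_p\sum_{v=0}^{r_p-1}(r_p-v)(b_pp^v)^2\le\sum_p(b_pp^{r_p})^2\sum_{l\ge1}l\,4^{-l}\le\frac98N^2\cdot\frac49=\frac{N^2}2 .
\]
Here we used that the largest of the numbers $b_pp^{r_p}$ is $N$, and that consecutive ones differ by a factor of at least 3. Finally, $H(Y)\le L\log|G|$.
\end{IEEEproof}

\subsection{Lower Bounds on Communication and Key Rates}
Choose a user $j_0$ with $H(\sS|\sW_{j_0})=h$, and let $\bar\rho=\frac1{K-1}\sum_{k\ne j_0}\rho_k$. By Lemma~\ref{lem:rates}, the rate triple of the scheme lies in $\Rc(\bar\rho)$. It remains to bound $\bar\rho$ from below as $L\to\infty$.

\subsubsection{Proof of $\bar\rho\ge h-o(1)$}
Let $k\ne j_0$. Apply Lemma~\ref{lem:decode} with $j=j_0$, any $j'\notin\{j_0,k\}$, and $D=G$. Given $F$, the variable $V_k$ is one of the independent summands of $V_\Mc$. By \eqref{eq:cell},
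\[
L(\log|G|-\rho_k)=H(V_k|F)\le H(V_\Mc|F)\le L(\log|G|-h+\epsilon_L).
\]
Thus $\rho_k\ge h-\epsilon_L$ for every $k\ne j_0$.

\subsubsection{Proof of $\bar\rho\ge g-c_G/(K-1)-o(1)$}
Let $\bx(C_k)$ be the vector that Lemma~\ref{lem:type} assigns to the uniform law on the cell $C_k$, and put $\bx_k=\E[\bx(C_k)]/L$. Since $\Phi$ is linear in $\bx$, \eqref{eq:cell} gives $\Phi_{\bx_k}(G)=\rho_k$. Let $\bx^\star=\sum_{k\ne j_0}\bx_k$, so that $\Phi_{\bx^\star}(G)=(K-1)\bar\rho$.

Fix a user $j$ and a subgroup $D$. Choose $j'\ne j$ so that $j_0\in\{j,j'\}$, and let $\Mc$ and $F$ be as in Lemma~\ref{lem:decode}. For each value of $F$, the $K-2$ variables $\{V_k\}_{k\in\Mc}$ are independent and uniform on their cells. Apply Corollary~\ref{cor:sum} to them and average over $F$. The average of the term $\sigma_Y(D)$ is the left side of Lemma~\ref{lem:decode}. Dividing by $L$, and using $j_0\notin\Mc$, we obtain
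\begin{equation}\label{eq:almost}
(K-2)(h_j(D)-\epsilon_L)\le\sum_{k\in\Mc}\Phi_{\bx_k}(D)+\tfrac12N^2\log|G|\le\Phi_{\bx^\star}(D)+\tfrac12N^2\log|G| .
\end{equation}

The same vector $\bx^\star$ satisfies \eqref{eq:almost} for all $j$ and $D$. To turn it into a feasible point of \eqref{eq:lp}, let $\by$ have the entries $y_{p^{r_p}}=1/\log p$, and zeros elsewhere. By \eqref{eq:e}, $\Phi_\by(D)\ge1$ for $D\ne\{0\}$, and $\Phi_\by(G)=\sum_pr_p=|\Qc|$. Put
\[
\beta=\tfrac12N^2\log|G|+(K-2)\epsilon_L .
\]
By \eqref{eq:almost} and $h_j(\{0\})=0$, the vector $(\bx^\star+\beta\by)/(K-2)$ is feasible in \eqref{eq:lp}. Therefore
\[
(K-2)g\le(K-1)\bar\rho+|\Qc|\beta=(K-1)\bar\rho+\tfrac12c_G+|\Qc|(K-2)\epsilon_L .
\]
By \eqref{eq:hg}, $g\le\log|G|\le c_G/2$. Adding this inequality and dividing by $K-1$ gives
\[
\bar\rho\ge g-\frac{c_G}{K-1}-|\Qc|\epsilon_L .
\]
Letting $L\to\infty$ completes the proof of Theorem~\ref{thm:main}.
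\hfill$\blacksquare$

\begin{remark}[Support]
Full support was used only to show that $\Lambda_j(w)$ is a function of $(w_j,\sum_kw_k)$. Theorem~\ref{thm:main} therefore holds for every $P$, with any support, if \eqref{eq:sec} is required under all input distributions and \eqref{eq:rec} under $P$.
\end{remark}

\begin{remark}[Zero error]\label{rem:zero}
If $P$ has full support and $P_e=0$, the scheme is correct on every input. By the property of $\Lambda_j$, it is also secure for uniform inputs with $T=0$. For those inputs $h=\log|G|$, so Theorem~\ref{thm:main} places its rates in $\Rc(\log|G|)$. Any saving from the input statistics thus requires a positive error probability. The same contrast was observed for three-party XOR in~\cite{ddmp}.
\end{remark}

\section{Conclusion}
We studied perfectly secure DSA with vanishing error for full-support memoryless sources over finite Abelian groups. One linear program gives the communication and individual key rates up to $c_G/(K-1)$, and the source key rate up to $c_G$. It gives the exact region over finite fields. For the communication rate over $\Z_{2^r}$ with $r\ge2$, the order $1/K$ cannot be improved. We have not determined the exact region for fixed $K$ when $g>h$. It is also open whether the key rates can fall below $g$ and $(K-1)g$ at all, and whether the converse survives when only the normalized leakage is required to vanish.

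\begin{thebibliography}{99}
\bibitem{bonawitz} K. Bonawitz \emph{et al.}, ``Practical secure aggregation for privacy-preserving machine learning,'' in \emph{Proc. ACM CCS}, 2017.
\bibitem{zhaosun} Y. Zhao and H. Sun, ``Secure summation: Capacity region, groupwise key, and feasibility,'' arXiv:2205.08458, 2022.
\bibitem{dsa} X. Zhang, Z. Li, S. Li, K. Wan, D. W. K. Ng, and G. Caire, ``Information-theoretic secure aggregation in decentralized networks,'' arXiv:2601.17970, 2026.
\bibitem{dsalong} X. Zhang, Z. Li, S. Li, K. Wan, D. W. K. Ng, and G. Caire, ``Information-theoretic decentralized secure aggregation with passive collusion resilience,'' arXiv:2508.00596, 2025.
\bibitem{groupwise} Z. Li, X. Zhang, Y. Zhao, H. Chen, J. Fan, and G. Caire, ``The capacity of collusion-resilient decentralized secure aggregation with groupwise keys,'' arXiv:2511.14444, 2025.
\bibitem{hetero} Z. Li, X. Zhang, and G. Caire, ``Optimal key rates for decentralized secure aggregation with arbitrary collusion and heterogeneous security constraints,'' arXiv:2512.16112, 2025.
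\bibitem{dropouts} Z. Li, X. Zhang, Y. Zhao, H. Yu, and G. Caire, ``Information-theoretic decentralized secure aggregation with user dropouts,'' arXiv:2605.22261, 2026.
\bibitem{regular} X. Zhang, Z. Li, H. Yu, K. Wan, H. Sun, M. Ji, and G. Caire, ``Information-theoretic secure aggregation over regular graphs,'' arXiv:2601.19183, 2026.
\bibitem{sun} H. Sun, ``The capacity of interactive secure summation,'' arXiv:2610.29954, 2026.
\bibitem{km} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~2, pp.~219--221, 1979.
\bibitem{ddmp} D. Data, B. K. Dey, M. Mishra, and V. M. Prabhakaran, ``How to securely compute the modulo-two sum of binary sources,'' arXiv:1405.2555, 2014.
\bibitem{kp} D. Krithivasan and S. S. Pradhan, ``Distributed source coding using Abelian group codes,'' arXiv:0808.2659, 2008.
\bibitem{cf} G. Como and F. Fagnani, ``The capacity of finite Abelian group codes over symmetric memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
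\bibitem{sp} A. G. Sahebi and S. S. Pradhan, ``Abelian group codes for channel coding and source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{hsp} M. Heidari, F. Shirani, and S. S. Pradhan, ``How to compute modulo prime-power sums?'' arXiv:1708.00665, 2017.
\bibitem{dpp} D. Data, V. M. Prabhakaran, and M. M. Prabhakaran, ``Communication and randomness lower bounds for secure computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{kv} V. A. Kaimanovich and A. M. Vershik, ``Random walks on discrete groups: Boundary and entropy,'' \emph{Ann. Probab.}, vol.~11, 1983.
\bibitem{mmt} M. Madiman, A. Marcus, and P. Tetali, ``Entropy and set cardinality inequalities for partition-determined functions,'' arXiv:0901.0055, 2009.
\bibitem{zamir} R. Zamir, ``A proof of the Fisher information inequality via a data processing argument,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
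\bibitem{ggmt} W. T. Gowers, B. Green, F. Manners, and T. Tao, ``Marton's conjecture in abelian groups with bounded torsion,'' arXiv:2404.02244, 2024.
\bibitem{kaplansky} I. Kaplansky, \emph{Infinite Abelian Groups}. University of Michigan Press, 1954.
\end{thebibliography}
\end{document}
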